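# The Limits of Online PoI Selection When Data Accumulate Between Visits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the federated learning framework OFL-UD², Unmanned Aerial Vehicles (UAVs) visit $k$ of $M$ Points of Interest (PoIs) in each of $R$ rounds. The reward of a PoI depends on the time since its last visit, capped at $J$. Regret is measured against the best choice at the learner's own state, so the learner can steer away from difficult decisions. We ask how small this regret can be under unit Gaussian noise. For nondecreasing rewards in $[0,1]$, we give an efficient algorithm with regret $\tilde O(\sqrt{MkR}+\min\{M,kJ\}\sqrt R)$. For $M\ge 8k$ and $R\ge\max\{M/k,\min\{M,J\}^{11}\}$, we prove a lower bound of $\Omega(\sqrt{MkR}+\min\{M,J\}\sqrt R)$, even for concave rewards. The proof builds a self-stabilizing clock out of PoIs. In this range, the bounds match up to logarithms if $k$ is constant, if $J\ge M$, or if $kJ^2\le M$. We also study Gaussian process priors with $M\ge64k$, $J\ge32M/k$ and $R\ge(M/k)^2$. Up to logarithms, the information gain $\gamma_R$ in the OFL-UD² bound can be replaced by $\min\{\gamma_R,M/k\}$, and this is optimal in the worst case over kernels.**

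***Index Terms*—Data Collection, Recovering Bandits, Instantaneous Regret, Lower Bounds, Gaussian Process**

## I. INTRODUCTION

UAVs that train a model on data gathered from ground sites must repeatedly decide which sites to visit. The OFL-UD² framework [1] treats this decision as a bandit problem. Each PoI accumulates data until its storage is full, and a visit empties it. The selection strategy of [1], called GP-CMAB, places a Gaussian Process (GP) prior on each reward curve. Theorem 2 of [1] bounds its Bayesian regret by
$$O\big(\sqrt{MkR\,\gamma_R\log(MRJ)}\big),\tag{1}$$
where $\gamma_R$ is the maximum information gain of the kernel. Deciding how far (1) can be improved raises two challenges.

The first challenge is that the learner controls its own benchmark. The regret in (1) is *instantaneous*: each choice is compared with the best choice at the ages that the learner itself has produced. Natural hard instances therefore fail. For example, let $k=1$ and $J\ge M$, give every PoI the curve $j/(2J)$, and add unknown perturbations from $[0,1/(2J))$. Round robin learns nothing, yet it has zero regret after $M$ rounds. A lower bound has to exclude every easy cycle of this kind.

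The second challenge is that there are $MJ$ unknown values. Whenever the learner inspects a PoI and leaves it to refill, that PoI passes through all $J$ ages, and each of them enters the benchmark.

For $k=1$, the best previous bounds we know for this regret are $\tilde O(\sqrt{MR\gamma_R})$ with a GP prior and $\tilde O(\sqrt{MJR})$ without one [2]. We know of no earlier worst-case lower bound beyond those inherited from stationary bandits. Our contributions are as follows.

- We construct concave nondecreasing curves under which every greedy schedule, from every initial state, falls into a cycle of difficult decisions. For $M\ge8k$ and polynomially long horizons, this gives the lower bound $\Omega(\min\{M,J\}\sqrt R)$ (Theorem 1).
- For nondecreasing curves, we design an algorithm that samples at most $kJ$ PoIs below full storage (Theorem 2). For constant $k$ and the same horizons, this determines the minimax regret up to logarithms. The rate changes at $J\approx\sqrt M$ and at $J\approx M$.
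- We show that, up to logarithms, $\gamma_R$ in (1) can be capped at $M/k$. When $M\ge64k$, $J\ge32M/k$ and $R\ge(M/k)^2$, no policy does better in the worst case over kernels (Theorem 3).

## II. RELATED WORKS

We group earlier work by its benchmark.

**Instantaneous regret:** Pike-Burke and Grünewälder [2] introduced the GP model with capped ages and proved the single-visit form of (1). Mintz et al. [3] use the same benchmark for parametric dynamics. The information-gain analysis originates with Srinivas et al. [4]. For constant curves, the problem is a stationary bandit. There the order $\sqrt{MkR}$ is a known lower bound [5], [6], and our change-of-measure steps follow [5].

**Regret against a separate schedule:** Kleinberg and Immorlica [7] study concave nondecreasing rewards. Simchi-Levi et al. [8] drop concavity and obtain regret $\tilde O(M\sqrt R)$ against an approximate offline benchmark. Papadigenopoulos et al. [9] improve the planning guarantee, and the time budget in our Lemma 1 is a constraint of their linear program. Basu et al. [10] compare with a greedy oracle in blocking bandits and prove a logarithmic instance-dependent lower bound. In these works the comparator does not depend on the learner's state, so the first challenge does not arise.

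Our clock is self-stabilizing in the sense of Dijkstra [11]. It resembles phase locking in pulse-coupled oscillators [12], although we use no result from either paper.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Overview

We study the PoI selection stage of [1], with its Lagrange multiplier fixed. In the notation of [1], $k=M_0$ and $J=J_0+1$, and our ages are shifted up by one. Write $[n]=\{1,\dots,n\}$.

PoI $m\in[M]$ has an unknown curve $h_m:[J]\to\mathbb R$ and an age $J_{m,r}\in[J]$ in round $r$. A PoI of age $J$ is *full*, and all PoIs start full. Each round has three steps.

**Step 1: Selection.** The learner chooses a set $\mathcal P_r$ of $k$ PoIs, possibly at random.

**Step 2: Observation.** For each $m\in\mathcal P_r$, it observes $h_m(J_{m,r})$ plus independent $\mathcal N(0,1)$ noise.

**Step 3: Aging.** Visited PoIs get age $1$. Every other PoI gets age $\min\{J,J_{m,r}+1\}$.

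### B. Problem Formulation

**Definition 1 (Regret).** Let $\mathcal P_r^*$ consist of $k$ PoIs with the largest values $h_m(J_{m,r})$. As in Eq. (21) of [1],
$$\mathrm{Reg}_R=\sum_{r=1}^R\Big(\sum_{m\in\mathcal P_r^*}h_m(J_{m,r})-\sum_{m\in\mathcal P_r}h_m(J_{m,r})\Big).$$
Each round contributes a nonnegative amount.

The reward in [1] is data volume times entropy, minus a penalty that does not depend on age. It is therefore nondecreasing in age, which motivates the following class.

**Definition 2 (Monotone instances).** An instance is *monotone* if every $h_m$ is nondecreasing with values in $[0,1]$. It is *concave* if, in addition, the increments of every $h_m$ are nonincreasing. The minimax regret $V$ is the infimum over policies of the supremum of $\mathbb E[\mathrm{Reg}_R]$ over monotone instances.

Throughout, $c$ denotes a positive absolute constant, and $\tilde O,\tilde\Theta$ hide powers of $\log(MJR)$. Let $C_r(m,j)$ count the visits to PoI $m$ at age $j$ before round $r$, and put $C(m,j)=C_{R+1}(m,j)$.

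**Lemma 1 (Time budget).** *In any round, at most $k(j-1)$ PoIs have age below $j$, for each $j\le J$. For every $m$,*
$$\sum_{j<J}j\,C(m,j)\le R,\qquad \sum_{j<J}\sqrt{C(m,j)}\le\sqrt{R\ln(eJ)}.$$

*Proof.* A PoI of age $j<J$ was last visited exactly $j$ rounds earlier. This gives the first two claims. The third follows from Cauchy–Schwarz with weights $j$. ∎

## IV. LOWER BOUND AND ANALYSIS

This section addresses the first challenge.

**Theorem 1.** *Let $M\ge8k$ and $R\ge M/k$. For every policy, there is a concave instance on which*
$$\mathbb E[\mathrm{Reg}_R]\ge c\Big(\sqrt{MkR}+\min\{M,J,R^{1/11}\}\sqrt R\Big).$$

The first term is the stationary bound. We describe the construction for the second term here and prove the theorem in Appendix A.

Fix an integer $n\ge1$ with $40n\le\min\{M,J\}$. Set
$$P=30n,\qquad B=20n,\qquad \psi(x)=2x-\frac{x^2}{40n}.$$
On the integers in $[0,20n]$, the increments of $\psi$ are at least $1$ and its second differences equal $-1/(20n)$. Also, $\psi(20n)=30n$. Table I assigns a *score* to each PoI at each age. There are enough PoIs because $29n+k-1\le M$.

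**TABLE I: Scores in the hard instance**

| PoIs | Score at age $j$ |
|---|---|
| $k-1$ anchors | $51n$ |
| Clock PoIs $v_i$, $0\le i<B$ | $50n-i-50n\max\{0,\,P-i-j\}$ |
| Contestants $u_m$, $m\in[9n]$ | $\psi(\min\{j+m,\ 20n-m\})$ |
| All remaining PoIs | $0$ |

All score curves are concave and nondecreasing. Contestant scores lie in $[3,30n]$. Every other score is an integer that is at most $0$ or at least $30n+1$. Hence distinct scores differ by at least $1$.

Call a round *regular* if the selected set has maximum total score. A regular round visits all anchors and one other PoI. We mention only that other PoI below.

**Lemma 2 (Self-stabilization).** *Consider a run of consecutive regular rounds, with arbitrary initial ages and arbitrary tie-breaking. After at most $P^2(2+\ln P)+P$ rounds, the run consists of consecutive frames of $P$ rounds, the last possibly incomplete. Each frame has three parts.*

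1. *The first $B$ rounds visit $v_0,\dots,v_{B-1}$ in order.*
2. *The next $9n$ rounds visit $u_1,\dots,u_{9n}$ in order.*
3. *The last $n$ rounds form a contest. In its $i$-th round, every $u_m$ not yet visited in this contest has age $9n+i-m$ and score $\psi(9n+i)$. One of these contestants is visited, and we call it a winner.*

The clock blocks the contestants until their scores saturate, which erases the outcome of the previous contest. Their distinct saturation levels then sort them. This order makes at least $8n$ contestants tie in each of the next $n$ rounds.

We break each tie with a small hidden bonus. The learner then faces $n$ bandit problems, each with $8n$ arms and about $R/n$ plays, and each costs about $\sqrt R$. Leaving the cycle does not help, since a deviation costs more than it saves before the clock recovers.

## V. ALGORITHM DESIGN

### A. Selection with Certified Early Visits

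We now address the second challenge. By Lemma 1, any $kJ$ PoIs include $k$ full ones. With monotone curves, only the $kJ$ PoIs with the largest values $h_m(J)$ can therefore be worth visiting early. Algorithm 1 visits a PoI early only after certifying that it belongs to this group.

Let $\Lambda=\ln(2MJR^2)$. Let $L_r(m,j)$ and $U_r(m,j)$ be the empirical mean of the pair $(m,j)$ minus and plus $\sqrt{2\Lambda/C_r(m,j)}$, clipped to $[0,1]$. For an unsampled pair, they are $0$ and $1$.

> **Algorithm 1: Selection with Certified Early Visits**
>
> If $kJ\ge M$, certify all PoIs at the start. Otherwise, start with none certified. In each round $r$:
>
> 1. If $kJ<M$, let $\tau_r$ be the $kJ$-th largest value of $U_r(m,J)$. Permanently certify every $m$ with $L_r(m,J)>\tau_r$.
> 2. Call a PoI *eligible* if it is certified or full.
> 3. Visit the $k$ eligible PoIs with the largest $U_r(m,J_{m,r})$, and update the estimates.

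Each round takes $O(M\log M)$ arithmetic operations.

**Theorem 2.** *On every monotone instance, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_R]\le8\sqrt{\Lambda MkR}+16\min\{M,kJ\}\sqrt{\Lambda R\ln(eJ)}+k.$$

The proof is in Appendix B. Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $M\ge8k$ and $R\ge\max\{M/k,\min\{M,J\}^{11}\}$. For constant $k$,*
$$V=\begin{cases}\tilde\Theta(\sqrt{MR}),&J\le\sqrt M,\\ \tilde\Theta(J\sqrt R),&\sqrt M\le J\le M,\\ \tilde\Theta(M\sqrt R),&J\ge M.\end{cases}$$
*For arbitrary $k$, we have $V=\tilde\Theta(\sqrt{MkR})$ if $kJ^2\le M$, and $V=\tilde\Theta(M\sqrt R)$ if $J\ge M$. The same rates hold over concave instances.*

Thus unknown accumulation curves cost only logarithmic factors when $kJ^2\le M$. At $k=1$ and $J=\sqrt M$, Theorem 2 improves on $\sqrt{MJR}$ by a factor of $M^{1/4}$, up to logarithms. For $J\ge M$, linear dependence on $M$ is unavoidable even with concavity.

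### B. Limits of the GP-CMAB Bound

We return to the Bayesian model behind (1), where curves need not be monotone or bounded. The $h_m$ are independent zero-mean GPs with a known kernel $g$ satisfying $g(j,j)\le1$. The information gain is
$$\gamma_R=\max_{j_1,\dots,j_R\in[J]}\tfrac12\ln\det\big(I+[g(j_a,j_b)]_{a,b}\big).$$
Let $\mu_r(m)$ and $\delta_r(m)$ be the posterior mean and standard deviation of $h_m(J_{m,r})$. GP-CMAB visits the $k$ PoIs with the largest $\Psi_r(m)=\mu_r(m)+\alpha_r\delta_r(m)$. We take $\alpha_r=\sqrt{2\ln(MJr^2)}$, the value used in the appendix of [1].

**Theorem 3.** *(a) For every such kernel, GP-CMAB has Bayesian regret at most*
$$2+\alpha_R\min\big\{\sqrt{3MkR\gamma_R},\ 4M\sqrt{R\ln(eJ)}\big\}.$$

*(b) Let $\rho=M/k\ge64$, $J\ge32\rho$ and $R\ge\rho^2$. For every integer $1\le d\le\rho/16$, there is a kernel with $\gamma_R\le d\ln(1+R)$ under which every policy has Bayesian regret at least*
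$$c\,\sqrt{MkRd}\,/\ln\rho.$$

The first term of the minimum in (a) restates (1). The proof is in Appendix C.

Under the conditions of (b), fix any $\Gamma\ge\ln(1+R)$ and take $d=\lfloor\min\{\Gamma/\ln(1+R),\rho/16\}\rfloor$. The optimal Bayesian regret, in the worst case over kernels with $\gamma_R\le\Gamma$, is then
$$\tilde\Theta\Big(\sqrt{MkR\,\min\{\Gamma,M/k\}}\Big).$$

## VI. CONCLUSION

Controlling the benchmark does not make PoI selection easy, because concave accumulation curves can force a cycle of near-ties. This construction and Algorithm 1 determine the minimax regret, up to logarithms, in the regimes of Corollary 1. Theorem 3 identifies the corresponding limit for GP priors.

Two questions remain open. When $k$ grows and $\sqrt{M/k}\ll J\ll M$, our monotone bounds differ by a factor of up to $k$, apart from logarithms. We have also not determined the shortest horizon at which the clock bound holds.

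## REFERENCES

[1] The source paper, which introduces OFL-UD², a framework for UAV-based online federated learning on distributed unknown data.

[2] C. Pike-Burke and S. Grünewälder, "Recovering bandits," *NeurIPS*, 2019.

[3] Y. Mintz, A. Aswani, P. Kaminsky, E. Flowers, and Y. Fukuoka, "Nonstationary bandits with habituation and recovery dynamics," *Operations Research*, 2020.

[4] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[6] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," *NeurIPS*, 2018.

[7] R. Kleinberg and N. Immorlica, "Recharging bandits," *FOCS*, 2018.

[8] D. Simchi-Levi, Z. Zheng, and F. Zhu, "Offline planning and online learning under recovering rewards," arXiv:2106.14813, 2021.

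[9] O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, "Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret," *NeurIPS*, 2022.

[10] S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai, "Blocking bandits," *NeurIPS*, 2019.

[11] E. W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Commun. ACM*, 1974.

[12] R. Mirollo and S. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM J. Appl. Math.*, 1990.

## APPENDIX

A *schedule* is a sequence $(\mathcal P_1,\dots,\mathcal P_R)$. Both lower bounds use the following standard inequality. Suppose instances $h$ and $h'$ differ only on a set $E$ of (PoI, age) pairs, and there by at most $\Delta$. Let $N_E$ count the visits to $E$. For any policy and any function $F\in[0,H]$ of the schedule,
$$\mathbb E_{h'}[F]\ge\mathbb E_h[F]-\tfrac12H\Delta\sqrt{\mathbb E_h[N_E]}.\tag{2}$$
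Indeed, the chain rule bounds the KL divergence between the two histories by $\Delta^2\mathbb E_h[N_E]/2$, and Pinsker's inequality gives (2).

### A. Proof of Theorem 1

We first prove Lemma 2 and a lemma on hidden bonuses.

*Proof of Lemma 2.* Number the rounds of the run from $1$. Call $v_i$ *ready* if its age is at least $P-i$. This age is reachable because $P\le J$. By Table I, a regular round visits the ready clock PoI of smallest index. If none is ready, it visits a contestant of maximum score.

The PoI $v_0$ is visited in some round $r_0\le P$, and then exactly every $P$ rounds. Define the *phase* of round $r$ as $(r-r_0)\bmod P$. Put $t_0=P$ and $t_i=t_{i-1}+P+P^2/i$. We claim that from time $t_i$ on, $v_i$ is visited exactly in the rounds of phase $i$.

The claim holds for $i=0$. Assume it for all indices below $i$, and consider times from $t_{i-1}$ on. Phases below $i$ are taken by $v_0,\dots,v_{i-1}$. In the other phases none of these PoIs is visited, so none of them is ready. Hence $v_i$ is visited if and only if it is ready and the phase is at least $i$. In particular, it is visited within $P$ rounds.

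After a visit at phase $\varphi\ge i$, the PoI $v_i$ becomes ready $P-i$ rounds later, at phase $\varphi-i$. Its next visit therefore has phase
$$\max\{\varphi-i,\ i\},$$
and it comes at most $P$ rounds after the previous one. This map reaches its fixed point $i$ within $P/i$ steps, which proves the claim. Moreover,
$$t_{B-1}\le BP+P^2(1+\ln B)\le P^2(2+\ln P).$$
Start the frames at the next round of phase $0$. This proves part 1 and shows that no clock PoI is ready in the other $10n$ rounds of a frame. Number those rounds $s=1,\dots,10n$.

A contestant $u_m$ not yet visited in the frame has age at least $20n$. Its score is thus $\psi(20n-m)\ge\psi(11n)$. A contestant $u_m$ last visited at $s=m$ has age $s-m$ in round $s$, so its score is $\psi(s)\le\psi(10n)$. By induction, round $s\le9n$ visits $u_s$, which proves part 2.

At $s=9n+i$, the contestants that have not yet won all have score $\psi(9n+i)$. An earlier winner $u_m$ has age below $s-m$, and hence a smaller score. This proves part 3. ∎

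**Lemma 3 (Hidden bonuses).** *Let $E_{i,m}$, for $i\in[A]$ and $m\in[G]$, be disjoint sets of (PoI, age) pairs. Suppose every schedule makes at most $S$ visits to their union, and put $\Delta=\frac12\sqrt{AG/S}$. For $\omega\in\{0,\dots,G\}^A$, obtain $h^\omega$ from a fixed base instance by adding $\Delta$ on $E_{i,\omega_i}$ whenever $\omega_i\ne0$.*

*Suppose each schedule determines numbers $F_{i,m}\in[0,H]$, with average at least $7H/8$, such that under every $h^\omega$,*
$$\mathrm{Reg}_R\ge\Delta\sum_{i:\,\omega_i\ne0}F_{i,\omega_i}.\tag{3}$$
*Then every policy has expected regret at least $A\Delta H/6$ for some $\omega$.*

*Proof.* Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[G]$. Let $N_{i,m}$ count the visits to $E_{i,m}$. Apply (2) with the other coordinates of $\omega$ fixed, and then apply Jensen's inequality:
$$\mathbb E[F_{i,m}\mid\omega_i=m]\ge\mathbb E[F_{i,m}\mid\omega_i=0]-\tfrac12H\Delta\sqrt{\mathbb E[N_{i,m}\mid\omega_i=0]}.$$
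Conditioning on $\omega_i=0$ at most doubles the expectations of the nonnegative variables $H-F_{i,m}$ and $N_{i,m}$. Averaged over $(i,m)$, the right side is therefore at least
$$\tfrac34H-\tfrac12H\Delta\sqrt{2S/(AG)}=\tfrac{3-\sqrt2}{4}H\ge H/3.$$
Taking expectations in (3) completes the proof. ∎

We now prove the two terms of Theorem 1 separately. This suffices because their maximum is at least half their sum.

**The stationary term.** Take the zero instance as the base. Form $A=k$ disjoint groups of $G=\lfloor M/k\rfloor\ge8$ PoIs. Let $E_{i,m}$ contain all ages of the $m$-th PoI of group $i$. Let $F_{i,m}$ count the rounds in which this PoI is not visited. Take $H=R$ and $S=kR$.

The average of the $F_{i,m}$ is at least $R(1-1/G)\ge7R/8$. At most $k$ PoIs carry a bonus, so (3) holds. Since $\Delta=\frac12\sqrt{G/R}\le\frac12$, all curves are constants in $[0,1]$. Lemma 3 gives regret at least $k\sqrt{GR}/12\ge c\sqrt{MkR}$.

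**The clock term.** Let $n=\lfloor c_1\min\{M,J,R^{1/11}\}\rfloor$, for an absolute constant $c_1\le1/40$. If $n=0$, the stationary term already implies the theorem. Otherwise, set
$$q=\lceil P(3+\ln P)\rceil,\qquad \varepsilon=\frac1{2000n^2},\qquad \Delta=\frac{n}{2\sqrt R}.$$
Since $q=O(n^{3/2})$, a small enough $c_1$ ensures $\sqrt R\ge2000n^4q$. Consequently,
$$\Delta\le\frac{\varepsilon}{2nq}\le\frac{\varepsilon}{40n},\qquad R\ge2qP.\tag{4}$$
The base reward is $3/4$ plus $\varepsilon$ times the score. Take $A=n$, $G=8n$ and
$$E_{i,m}=\{(u_m,\ 9n+i-m)\}.$$
These ages lie in $[n+1,10n]$. By Lemma 1, each of the $8n$ contestants involved is visited at such ages at most $R/n$ times. We may therefore take $S=8R$, which agrees with our value of $\Delta$.

*The instances are concave.* Scores lie in $[-1500n^2,51n]$, so all rewards lie in $[0,1]$. Every increment or second difference that involves a bonus lies in the unsaturated part of a contestant's curve. There, base increments are at least $\varepsilon$ and base second differences equal $-\varepsilon/(20n)$. Bonuses lower an increment by at most $\Delta$ and raise a second difference by at most $2\Delta$. By (4), each $h^\omega$ is a concave instance.

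*Definition of $F$.* Take $\lfloor R/(2qP)\rfloor$ disjoint blocks of $2qP$ consecutive rounds. Put $H=q\lfloor R/(2qP)\rfloor$, so that $H\ge R/(4P)$. Call a block *clean* if all its rounds are regular. This property depends only on the schedule.

By Lemma 2, a clean block contains at least $q$ complete frames, and we mark the first $q$. Define $F_{i,m}$ as the sum of two quantities:

- $q$ times the number of blocks that are not clean;
- the number of marked frames in which $u_m$ is not a winner.

Each frame has $n$ winners. Hence $F_{i,m}\in[0,H]$, and its average over $m\in[8n]$ is at least $7H/8$.

*Verification of (3).* In an irregular round, some unvisited PoI has a higher score than some visited PoI. Swapping them gains at least $\varepsilon-\Delta$, which is at least $nq\Delta$ by (4). This covers the contribution to (3) of a block that is not clean.

Now take a marked frame and an index $i$ with $\omega_i=m\ne0$, where $u_m$ is not a winner. In contest round $i$, the PoI $u_m$ has the same score as the winner. It carries the bonus and the winner does not, so this round has regret at least $\Delta$. Different indices $i$ use different rounds. This proves (3).

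Lemma 3 now gives regret at least
$$\frac{n\Delta H}{6}\ge\frac n6\cdot\frac n{2\sqrt R}\cdot\frac R{120n}=\frac{n\sqrt R}{1440}.$$
This completes the proof of Theorem 1. ∎

### B. Proof of Theorem 2

By the Gaussian tail bound and a union bound over pairs and sample counts, all confidence intervals contain the true values with probability at least $1-2MJRe^{-\Lambda}=1-1/R$. The complementary event contributes at most $k$ to the expected regret. Assume from now on that all intervals are valid. After $t\ge0$ samples, an interval has width at most $w(t)=4\sqrt{\Lambda/(t+1)}$.

First suppose $kJ<M$. Let $\theta$ be the $kJ$-th largest value of $h_m(J)$, and let $\mathcal T=\{m:h_m(J)>\theta\}$. Then $|\mathcal T|<kJ$ and $\tau_r\ge\theta$, so every certified PoI belongs to $\mathcal T$.

By Lemma 1, at least $k$ of the $kJ$ PoIs with the largest $U_r(\cdot,J)$ are full. Step 3 of the algorithm is therefore well defined, and every selected $m$ has $U_r(m,J_{m,r})\ge\tau_r$.

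Match each $m'\in\mathcal P_r^*\setminus\mathcal P_r$ with a distinct $m\in\mathcal P_r\setminus\mathcal P_r^*$. There are three cases.

- If $m'$ is eligible, then $h_{m'}(J_{m',r})\le U_r(m',J_{m',r})\le U_r(m,J_{m,r})$.
- If $m'\notin\mathcal T$, then monotonicity gives $h_{m'}(J_{m',r})\le\theta\le U_r(m,J_{m,r})$.
- If $m'\in\mathcal T$ is ineligible, then $L_r(m',J)\le\tau_r$. Hence $h_{m'}(J_{m',r})\le h_{m'}(J)\le U_r(m,J_{m,r})+w(C_r(m',J))$.

Let $\mathcal D_r$ be the set of ineligible members of $\mathcal P_r^*\cap\mathcal T$. We obtain
$$\mathrm{Reg}_R\le\sum_r\sum_{m\in\mathcal P_r}w(C_r(m,J_{m,r}))+\sum_r\sum_{m\in\mathcal D_r}w(C_r(m,J)).\tag{5}$$
If $kJ\ge M$, only the first case occurs, and (5) holds without its second sum.

The first sum is at most $8\sqrt\Lambda\sum_{m,j}\sqrt{C(m,j)}$. Cauchy–Schwarz gives $\sum_m\sqrt{C(m,J)}\le\sqrt{MkR}$. Only certified PoIs are visited at ages below $J$, and there are at most $\min\{M,kJ\}$ of them. By Lemma 1, the first sum is at most
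$$8\sqrt{\Lambda MkR}+8\min\{M,kJ\}\sqrt{\Lambda R\ln(eJ)}.$$

For the second sum, note that an uncertified PoI has been visited only when full. It is ineligible only during the $J-1$ rounds after such a visit. Thus, on the $t$-th occasion that $m\in\mathcal D_r$, we have $C_r(m,J)\ge t/J$.

Let $a_m$ be the total number of these occasions, so that $\sum_ma_m\le kR$. The second sum is at most
$$\sum_{m\in\mathcal T}8\sqrt{\Lambda Ja_m}\le8\sqrt{\Lambda J\cdot kJ\cdot kR}=8kJ\sqrt{\Lambda R}.$$
Adding the bounds proves the theorem. ∎

### C. Proof of Theorem 3

**Part (a).** We use the decomposition of [1], [2]. Since $\mathcal P_r$ maximizes the total index, the regret of round $r$ is at most
$$\sum_{m\in[M]}\big(h_m(J_{m,r})-\Psi_r(m)\big)_++\sum_{m\in\mathcal P_r}\big(\Psi_r(m)-h_m(J_{m,r})\big).$$
Given the history, the first sum has expectation at most $Me^{-\alpha_r^2/2}\le r^{-2}$. The second has expectation $\alpha_r\sum_{m\in\mathcal P_r}\delta_r(m)$. It remains to bound $D=\sum_r\sum_{m\in\mathcal P_r}\delta_r(m)$.

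For each PoI, the sum of $\frac12\ln(1+\delta_r^2(m))$ over its visits is the information gain of those visits [4, Lemma 5.3]. This is at most $\gamma_R$. Since $x\le\frac32\ln(1+x)$ on $[0,1]$, Cauchy–Schwarz gives $D\le\sqrt{3MkR\gamma_R}$.

Discarding observations at other ages can only increase a posterior variance. Hence $\delta_r^2(m)\le1/(1+C_r(m,J_{m,r}))$. By Lemma 1 and $C(m,J)\le R$,
$$D\le2\sum_{m,j}\sqrt{C(m,j)}\le4M\sqrt{R\ln(eJ)}.$$

**Part (b).** *The prior.* Let $\ell=\lfloor\rho/16\rfloor\ge d$ and $p=1/(1000\rho)$. Choose $z$ such that a standard normal variable exceeds $z$ with probability $p$. Then $z\ge1$ and $z^2\le6\ln\rho$. Put
$$\theta=\frac1{300}\sqrt{\frac{\rho d}{R}},\qquad\eta=\frac\theta{z^2}.$$
With independent standard normal variables $\xi_{m,i}$ and $\zeta_m$, define
$$h_m(j)=\begin{cases}0,&j<\ell,\\ (\theta/z)\,\xi_{m,\,j\bmod d},&\ell\le j<J,\\ 4\theta\,\zeta_m,&j=J.\end{cases}$$
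The kernel has diagonal entries at most $1$ and rank at most $d+1$. Therefore $\gamma_R\le\frac{d+1}2\ln(1+R)\le d\ln(1+R)$.

Call each of the $Md$ pairs $e=(m,i)$ a *cell*. It is *exposed* when PoI $m$ has an age $j\in[\ell,J)$ with $j\equiv i\pmod d$. Consider the $t$ rounds after a visit to $m$, up to and including the next visit or the end of the horizon. Since $\ell\ge d$, the cell is exposed in at most $t/d$ of them. It is therefore exposed in at most $R/d$ rounds in total.

Call $e$ *low* if $|\xi_e|\le z$, and *high* if $z+1/z\le\xi_e\le z+2/z$. A high cell has reward at least $\theta+\eta$. Writing $\phi$ for the standard normal density and using $p\le\phi(z)/z$,
$$\Pr(\text{low})=1-2p,\qquad \Pr(\text{high})\ge\frac{\phi(z+2/z)}{z}\ge p\exp(-4).$$

*Many rounds have small rewards.* There are at most $M(R/J+1)\le3kR/64$ visits to full PoIs. The expected number of other visits with mean reward above $\theta$ is at most $Md\cdot p\cdot R/d=kR/1000$. Hence, in expectation, at most $R/8$ rounds contain more than $k/2$ visits with mean reward above $\theta$.

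Let $Q=\{m:\zeta_m\ge1/2\}$. A full member of $Q$ has reward at least $2\theta\ge\theta+\eta$. The size of $Q$ is binomial with success probability above $0.3$, so its median is at least $\lfloor0.3M\rfloor\ge M/4$.

Call a round *poor* if $|Q|\ge M/4$ and at least $k/2$ of its visits have mean reward at most $\theta$. The expected number of poor rounds is at least $R/2-R/8\ge R/3$.

Let $X_r$ count the unvisited PoIs whose current reward is at least $\theta+\eta$. By swapping, a poor round has regret at least $\eta\min\{k/2,X_r\}$. If the expected number of poor rounds with $X_r>k$ is at least $R/6$, the expected regret is at least $\eta kR/12$. So assume instead that the expected number of poor rounds with $X_r\le k$ is at least $R/6$.

*Charging regret to cells.* Consider a poor round with $X_r\le k$. Among the members of $Q$, at most $k$ are visited and at most $k$ are unvisited and full. By Lemma 1, at most $M/16$ are younger than $\ell$. Hence at least $M/4-2k-M/16\ge M/8$ unvisited PoIs have an exposed cell.

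For $e=(m,i)$, let $F_e$ count the poor rounds in which

- $e$ is exposed and $m$ is not visited, and
- at most $k$ unvisited PoIs other than $m$ have reward at least $\theta+\eta$.

Then $0\le F_e\le R/d$ and $\sum_e\mathbb E[F_e]\ge MR/48$. Moreover, $F_e$ is determined by the schedule and the prior variables other than $\xi_e$.

A round counted by a high cell has $X_r\le k+1\le2k$, so its regret is at least $\eta X_r/4$. At most $X_r$ high cells count that round. Therefore
$$\mathrm{Reg}_R\ge\frac\eta4\sum_{e\text{ high}}F_e.\tag{6}$$

*Change of measure.* A low reward and a high reward differ by at most $4\theta$. Let $N_e$ count the visits to cell $e$. Fix the other prior variables, and apply (2) to one low value and one high value of $\xi_e$. Averaging and using Jensen's inequality gives
$$\mathbb E[F_e\mid e\text{ high}]\ge\mathbb E[F_e\mid e\text{ low}]-\frac{2\theta R}d\sqrt{\mathbb E[N_e\mid e\text{ low}]}.$$
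We have $\mathbb E[F_e\mid e\text{ low}]\ge\mathbb E[F_e]-2pR/d$ and $\mathbb E[N_e\mid e\text{ low}]\le2\mathbb E[N_e]$. Also, $\sum_eN_e\le kR$. The average of $\mathbb E[F_e\mid e\text{ high}]$ over the cells is thus at least
$$\frac Rd\Big(\frac1{48}-2p-2\theta\sqrt{\frac{2R}{\rho d}}\Big)\ge\frac R{100d}.$$
By (6), the expected regret is at least
$$\frac\eta4\cdot Md\cdot p\exp(-4)\cdot\frac R{100d}=c\,\eta kR.$$
In both cases the regret is at least a constant times
$$\eta kR=\frac{\sqrt{MkRd}}{300z^2}\ge\frac{\sqrt{MkRd}}{1800\ln\rho}.$$
This completes the proof of Theorem 3. ∎
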